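# High breakdown regression in subexponential time for large samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a fraction $\alpha$ of $n$ cases are clean, elemental resampling with $p$ predictors needs about $\alpha^{-p}$ trial fits. For each fixed $\alpha>0$ there is a $c>0$ such that, when $p$ is large and $n\ge\exp(p^{1-c})$, only $\exp(p^{1-c})$ real arithmetic operations are needed. With high probability they produce a list containing a fit that is bounded in terms of the clean cases alone, and is exact if those cases lie on a regression hyperplane. The clean predictors need only be in general position, and the other cases are arbitrary. For such $n$ and $p$, this gives an equivariant estimator with the maximal breakdown value at a cost of $O(n\exp(p^{1-c})+np\log n)$. The constants are far from practical.

**KEY WORDS:** Breakdown; Elemental Sets; Equivariance; Exact Fit; RANSAC; Robust Regression.

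## 1 Introduction

Suppose that some of the cases $(x_i^\top,y_i)$, $i=1,\dots,n$, follow the linear model

$$y_i=x_i^\top\beta+e_i,\qquad x_i,\beta\in\mathbb R^p, \tag{1}$$

while the rest have arbitrary predictors and responses. The residuals of a fit $b$ are $r_i(b)=y_i-x_i^\top b$. A set $J$ of $p$ cases is *elemental*, and $b_J$ denotes the fit through those cases. Predictors are in *general position* if any $p$ of them are linearly independent.

The breakdown value of an estimator is the smallest fraction of cases whose replacement can make it unbounded. Least median of squares (LMS) and least trimmed squares (LTS) combine a breakdown value near $1/2$ with regression, scale and affine equivariance (Rousseeuw 1984). Both are NP-hard to compute (Bernholt 2005).

The usual substitute is to draw elemental sets at random, a method also called RANSAC (Fischler and Bolles 1981). Hawkins and Olive (2002) and Olive and Hawkins (2007) studied such algorithms through the best fit that they generate, since no criterion can select anything better. This viewpoint also gives the cost of resisting outliers. If a fraction $\alpha$ of the cases are clean, a random elemental set is clean with probability at most $\alpha^p$, however large $n$ is. The resampling design of Rousseeuw (1993) has a cost exponential in $p$ as well.

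Faster algorithms have required few outliers or additional assumptions. Hardt and Moitra (2013) recover an exact fit in polynomial time, under a general position condition, if the outlier fraction is below $1/(p+1)$. Karmalkar, Klivans, and Kothari (2019), Raghavendra and Yau (2019) and Bakshi et al. (2024) allow any fixed $\alpha$, but need quantitative anti-concentration of the clean predictors. Under general position alone, I know of no earlier $2^{o(p)}$ bound for any fixed positive fraction of outliers, even with unlimited data.

Section 2 gives such a bound for every fixed $\alpha>0$, provided that $p$ is large and $n\ge\exp(p^{1-c})$, where $c=c(\alpha)>0$. Theorem 1 replaces $\alpha^{-p}$ by $\exp(p^{1-c})$. Corollary 7 obtains an equivariant estimator with the maximal breakdown value. Its random numbers are drawn once, and with high probability they work for all data sets and all contaminations simultaneously.

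The method uses the geometry of the data to pass to subsets with ever larger proportions of clean cases. Several ingredients come from other problems.

- Rescaling by the transform of Forster (2002), and then waiting for a Gaussian vector unusually well aligned with an unknown direction, was used by Alman, Patel, and Servedio (2026) to learn functions of halfspaces.
- The splitting in Lemma 3 is related to correlation rounding (Barak, Raghavendra, and Steurer 2011) and stochastic localization (Eldan 2020). Its moment step resembles the iteration of Hyvärinen and Oja (1997).
- Lemma 4 is a version of the spectrally constrained trimming of Chen, Koehler, Moitra, and Yau (2021).

The results concern complexity: $c$ is tiny, $p$ must be very large, and the bias bound is crude. The algorithm does not minimize the LMS or LTS criterion, and nothing is claimed when $n$ is polynomial in $p$. An *operation* is an exact arithmetic operation, square root or comparison, or the drawing of a random case or of a uniform or normal variable.

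## 2 The purification of subsets

Fix $0<\alpha\le1$. Choose an integer $D\ge3$ such that, for every random variable $Z$ with mean 0 and variance 1,

$$\max_{2\le j\le D}|EZ^{j+1}-jEZ^{j-1}|\le \frac1D\quad\Longrightarrow\quad \sup_t\Pr\Big(|Z-t|\le\frac1D\Big)<\frac\alpha4 . \tag{2}$$

Such a $D$ exists. Otherwise a sequence of counterexamples would converge to $N(0,1)$ by the method of moments, and their distribution functions would converge uniformly. Put $c=1/(200D^2)$. There are two assumptions.

(A1) There is a set $G$ of at least $\alpha n$ cases, called *clean*, whose predictors are in general position.

(A2) $p$ exceeds a constant depending on $\alpha$, and $n\ge\exp(p^{1-c})$.

The algorithm knows $\alpha$ but not $G$. General position is the usual condition in breakdown theory, and it places no bound on condition numbers or moments.

Let $\Delta$ be the largest value of $|r_i(b_J)|$ over $i\in G$ and elemental $J\subset G$. Call $b$ *good* if, for some elemental $J\subset G$,

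$$|r_i(b)|\le p^{36}\Delta\quad\text{for all } i\in J. \tag{3}$$

If $X_J$ is the predictor matrix of $J$, then (3) gives $\|b-b_J\|\le p^{37}\|X_J^{-1}\|\Delta$. So the good fits form a bounded set determined by the clean cases. If the clean cases satisfy (1) with zero errors, the only good fit is $\beta$.

**Theorem 1.** *Under (A1) and (A2), a randomized algorithm using at most $\exp(p^{1-c})$ operations returns a list that contains a good fit with probability at least $1-e^{-p}$.*

The proof follows five lemmas. Limits refer to $p\to\infty$, and implied constants depend only on $\alpha$. Set

$$h=\lfloor p^{1/(180D^2)}\rfloor,\quad \ell=h^2,\quad k=h^3,\quad L=h^5,\quad N=p^{10},\quad K=\frac{p(\log p)^2}{h}.$$

Then $K=o(p^{1-c})$. For a set $C$ of cases, $\mu_C$ denotes the average over $C$, and $\mu_C(S)=|S\cap C|/|C|$. The *purity* of $C$ is $\mu_C(G)$. The notation $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. A procedure that meets an undefined step stops and returns the fit 0.

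Three known tools are used.

(F1) Given $m$ vectors spanning $\mathbb R^p$, polynomially many operations find one of two objects. The first is a set of weights $\omega_i>0$ for which all leverages of the rows $\omega_ix_i^\top$ are at most $2p/m$. The second is a subset of some rank $d$ with more than $dm/p$ members (Dadush and Ramachandran 2024, Theorem 2.4).

(F2) Suppose a convex body has a polynomial time separation routine, and known inner and outer balls whose radii have polynomial ratio. The ellipsoid method finds a point of the body that optimizes a linear function to within $\delta$ times its range. The time is polynomial in the dimension and $\log(1/\delta)$ (Grötschel, Lovász, and Schrijver 1988).

(F3) Given vectors $\psi_i$ of norm at most 1, one can draw signs $\epsilon_i$ such that $E(\sum c_i\epsilon_i)^2\ge(2/\pi)\|\sum c_i\psi_i\|^2$ for all real $c_i$ (Nesterov 1998). To do so, pad the vectors to unit length in separate new coordinates, and take the signs of their products with a standard normal vector. If $\Gamma$ is the padded Gram matrix, the signs have covariance $(2/\pi)(\arcsin\Gamma_{ij})\succeq(2/\pi)\Gamma$.

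The algorithm makes *blind choices*, each of which is a uniform draw from a finite list or a standard normal vector. For the analysis, imagine a *guide* who knows $G$, the data and all earlier draws. The guide may dictate an item from a list of length $M$, at *cost* $\log M$. It may also replace $N(0,I)$ by $N(\theta,I)$, at cost $\|\theta\|^2$.

**Lemma 2.** *Suppose that the guide's total cost never exceeds $\Lambda$. An event of probability $\pi$ under guidance has probability at least $\pi^2e^{-\Lambda}$ without guidance.*

**Proof.** The likelihood ratio of a single choice has conditional second moment $e^{\rm cost}$ under the unguided law. Hence the overall likelihood ratio $R$ satisfies $E(R^2e^{-\text{total cost}})=1$, so $ER^2\le e^\Lambda$. Apply the Cauchy–Schwarz inequality. QED

The next lemma is the main device. At a cost well below $p$, any projection of any design with bounded rows can be made to have nearly normal moments on a random subset. The variance on that subset may be close to zero.

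**Lemma 3.** *There is a polynomial time procedure, called refinement, that takes a set $C_0$ of cases with $\|x_i\|^2\le2p$ and returns a subset $C$. For each $w$ with $\|w\|\le1$, there is a guide of cost $O(p(\log p)^2/L^2)$ under which the following hold.*

*(a) $E\mu_C=\mu_{C_0}$ and $E(|C_0|/|C|)\le e^{2\sqrt p}$.*

*(b) With probability at least $1-1/L$, the central moments $m_j$ of $w^\top x$ under $\mu_C$ satisfy*

$$|m_{j+1}-jm_{j-1}m_2|\le1/L,\qquad 2\le j\le D. \tag{4}$$

**Proof.** A *split* partitions the current set and retains one part, with probability proportional to its size. Averages over the current set therefore form martingales. A split into $M$ parts multiplies the expected value of $|C_0|/|C|$ by at most $M$. Let

$$t_1=L^{6D^2+20D+12},\qquad t_2=L^{6D+12},\qquad \rho=L^{-3D-8}.$$

Since $D\ge3$, we have $t_1t_2\le L^{18D^2}\le\sqrt p$.

*The initial split.* Draw a blind normal vector $\gamma$. Split according to the integer in $[-p,p]$ nearest to $L\gamma^\top x_i/(\sqrt p\log p)$. The guide gives $\gamma$ the mean $(\sqrt p\log p/L)w$, at cost at most $p(\log p)^2/L^2$.

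Let $g_i$ be $w^\top x_i$ minus the integer assigned to case $i$. On the retained part, $g$ and $w^\top x$ differ by a constant. Always $|g_i|\le2p$, and a normal tail bound gives $\Pr(|g_i|>L)\le e^{-(\log p)^2/5}$.

Call a later set $C$ *regular* if $\mu_C(|g|>L)\le e^{-(\log p)^2/10}$. By Markov's inequality, the set at any given later stage is regular with probability $1-o(1/p)$. On a regular set, the cases with $|g_i|>L$ contribute $o(1)$ to the average of any quantity bounded by a fixed power of $p$.

For the current set $C$, write $\mu=\mu_C$. Let $A$ be the covariance matrix of $x$, factor $I+A=FF^\top$, and put

$$\xi_i=F^{-1}(x_i-\mu x),\qquad z_i=\xi_i/\sqrt{8p},\qquad B=\mu(\xi\xi^\top).$$

Then $\mu\xi=0$, $\|z_i\|\le1$ and $B\prec I$. Define

$$\kappa=\frac1p\max_{\|\psi_i\|\le1}\big\|\mu\{\psi\otimes(\xi\xi^\top-B)\}\big\|_F^2, \tag{5}$$

where the $\psi_i$ are vectors of any common dimension.

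*Sign splits.* The objective in (5) is linear in the Gram matrix of the $\psi_i$, so (F2) attains at least $0.8$ of the maximum. Then (F3) gives signs for which $M=\mu\{\epsilon(\xi\xi^\top-B)\}$ satisfies $E\|M\|_F^2\ge p\kappa/2$. Split by sign.

Let the parts have proportions $\pi_\pm$ and covariance matrices $A_\pm$. If a part is empty, then $M=0$. Otherwise put $B_\pm=\pm M/(2\pi_\pm)$. Second moments about $\mu x$ dominate covariances, so $I+A_\pm\preceq F(I+B_\pm)F^\top$. Thus the mean decrease in $\log\det(I+A)$ is at least

$$\sum_\pm\pi_\pm\{\operatorname{tr}B_\pm-\log\det(I+B_\pm)\}\ge\|M\|_F^2/8.$$

For this inequality, note that $t-\log(1+t)$ is nonnegative, and is at least $t^2/2$ when $-1<t<0$. Each nonzero eigenvalue of $M$ produces a negative eigenvalue of $B_+$ or of $B_-$.

The expected decrease is therefore at least $p\kappa/16$, while $0\le\log\det(I+A)\le2p$. So, from any starting set, a number of sign splits chosen uniformly from $\{0,\dots,t_1-1\}$ leads to a set with

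$$E\kappa\le32/t_1. \tag{6}$$

*Moment splits.* Define Hermite polynomials by $\sum_j{\rm He}_j(t;\sigma^2)u^j/j!=\exp(ut-u^2\sigma^2/2)$. Draw a blind normal vector $\gamma$ and compute

$$v_j=\mu\{{\rm He}_j(\gamma^\top z;\|z\|^2)\,\xi\},\qquad j=1,\dots,D.$$

Divide each interval $[-\sqrt{8p}\|v_j\|,\sqrt{8p}\|v_j\|]$ into $p^2$ equal bins. Split according to the $D$ bins containing the numbers $v_j^\top\xi_i$.

Let $w'=F^\top w$ and $\tilde g=g-\mu g$, so that $\tilde g=w'^\top\xi$. On a regular set, $\|w'\|^2=\|w\|^2+m_2\le2L^2$, and the guide gives $\gamma$ the mean $\rho\sqrt{8p}\,w'$. On other sets the guide does nothing.

*The procedure.* After the initial split, run $t_2$ stages. Each stage consists of a random number of sign splits as in (6), followed by one moment split. Choose a stage uniformly, and return the set $C$ held just before its moment split.

Counting parts proves (a). The moment splits cost at most $16t_2\rho^2pL^2=16p/L^2$ in all.

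*Estimating the departure from normality.* Condition on a regular set at the start of a moment split. For $2\le j\le D$ put

$$\phi_j=\tilde g^j-jm_{j-1}\tilde g,\qquad s_j=\mu(\phi_j\xi),\qquad \hat s_j=\rho^{-j}(v_j-j\rho^{j-1}m_{j-1}v_1).$$

The expression inside the absolute value in (4) equals $w'^\top s_j$.

Under guidance, $\gamma^\top z_i=\rho\tilde g_i+\chi_i$, where the $\chi_i$ are centered normal variables with covariances $z_i^\top z_{i'}$. Abbreviate ${\rm He}_r(\chi;\|z\|^2)$ to ${\rm He}_r$. The binomial formula for Hermite polynomials gives

$$\hat s_j-s_j=\sum_{r=1}^j\binom jr\rho^{-r}\mu(a_r{\rm He}_r\,\xi),$$

where $a_1=\tilde g^{j-1}-m_{j-1}$, and $a_r=\tilde g^{j-r}$ for $r\ge2$.

The covariance of ${\rm He}_r$ at cases $i$ and $i'$ is $r!(z_i^\top z_{i'})^r$. With $\psi=a_rz^{\otimes(r-1)}$, it follows that

$$E\|\mu(a_r{\rm He}_r\,\xi)\|^2=\frac{r!}{8p}\|\mu(\psi\otimes\xi\xi^\top)\|_F^2 .$$

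By (5) and regularity,

$$\|\mu(\psi\otimes\xi\xi^\top)\|_F\le O(L^D)\sqrt{p\kappa}+o(1)+\sqrt p\,\|\mu\psi\|.$$

If $r=1$, then $\mu\psi=0$. If $r\ge2$, the Cauchy–Schwarz inequality over pairs of cases gives $\|\mu\psi\|^2\le\mu(a_r^2)\|B\|_F/(8p)=O(L^{2D}p^{-1/2})$. Therefore

$$E\|\hat s_j-s_j\|=O\{(L/\rho)^D(\sqrt\kappa+p^{-1/4})\}. \tag{7}$$

*Proof of (b).* Let $\Pi$ denote averaging within the parts of the moment split, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. Put

$$\eta_j=\|(1-\Pi)s_j^\top\xi\|_\mu,\qquad \delta=\sum_{r=1}^D{\rm Var}_\mu(\Pi g^r).$$

Since $B\preceq I$ and $\rho L\le1$, we have $E\|v_j\|^2\le E\mu\{{\rm He}_j(\gamma^\top z;\|z\|^2)^2\}=O(1)$. The bin widths then give $E\|(1-\Pi)\hat s_j^\top\xi\|_\mu=O(\rho^{-D}/p)$. So $E\eta_j$ also satisfies the bound (7).

The function $\phi_j$ is a polynomial in $g$ with coefficients $O(L^D)$, and $\|s_j\|\le\|\phi_j\|_\mu=O(L^D)$. Hence

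$$\|s_j\|^2={\rm Cov}_\mu(\Pi\phi_j,s_j^\top\xi)+{\rm Cov}_\mu(\phi_j,(1-\Pi)s_j^\top\xi)=O(L^{2D}\sqrt\delta+L^D\eta_j). \tag{8}$$

Now remove the conditioning. The quantity $\delta$ is a sum of conditional variances of increments of the martingales $\mu_C(g^r)$. Its expectations over all stages therefore sum to $O(L^{2D})$. At the randomly chosen stage, $E\delta=O(L^{2D}/t_2)$. Combining this with (6)–(8) and $t_1\le\sqrt p$ yields

$$E(\|s_j\|^2;\ C\text{ regular})=O\{L^{3D}t_2^{-1/2}+L^D(L/\rho)^Dt_1^{-1/2}\}=O(L^{-6}).$$

On regular sets $|w'^\top s_j|\le2L\|s_j\|$. By Markov's inequality, (4) fails with probability $O(L^{-2})$. QED

The next two lemmas handle outliers that have little leverage outside a few known directions. Vectors in $\mathbb R^N$ are multiplied coordinatewise, and $\|v\|_H=\|v1_H\|$. Given a subspace $\mathcal V_0\subset\mathbb R^N$, define the admissible trimming weights by

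$$\mathcal A=\Big\{\lambda\in[0,1]^N:\ \sum\lambda_ig_i^2\le\tfrac19\|g\|^2\text{ for all }g\in\mathcal V_0\Big\}.$$

This body contains $[0,1/9]^N$, and (F2) applies to it. In both lemmas, $S$ is an unknown set with $1_S\in\mathcal A$, and $H$ is its complement.

**Lemma 4.** *Let $y\in\mathbb R^N$ and $\eta>0$ be given, with $\|y\|\le N^4\eta$. If some $g^*\in\mathcal V_0$ has $\|y-g^*\|_H\le\eta$, then $N^{O(1)}$ operations find $g\in\mathcal V_0$ with $\|g-g^*\|\le3\eta$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\mathcal V_0$, and start at $g=0$. Given $g$, put $r=y-g$. Choose $\lambda\in\mathcal A$ to minimize $\sum(1-\lambda_i)r_i^2$ within $\eta^2$, and replace $g$ by $g+\Pi\{(1-\lambda)r\}$.

Write $d=g^*-g$ and $f=y-g^*$, so that $r=f+d$. Comparison with the weights $1_S$ gives $\sum_S(1-\lambda_i)r_i^2\le\sum_H\lambda_ir_i^2+\eta^2$. Consequently $\|(1-\lambda)r\|_S\le\|d\|/3+2\eta$. The new error is

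$$d'=\Pi\{(1_S+\lambda1_H)d\}-\Pi\{(1-\lambda)1_Hf\}-\Pi\{(1-\lambda)1_Sr\}.$$

The map $v\mapsto\Pi(1_Sv)$ has norm at most $1/3$, so

$$\|d'\|\le\tfrac29\|d\|+\eta+\tfrac13(\|d\|/3+2\eta)=\tfrac13\|d\|+\tfrac53\eta.$$

Initially $\|d\|\le\sqrt{9/8}\,\|g^*\|_H=O(N^4\eta)$. Thus $O(\log N)$ iterations suffice, each using relative accuracy $N^{-9}$ in (F2). QED

**Lemma 5.** *Let $\mathcal V_0$ have codimension at most $k+1$ in a given subspace $\mathcal V$. With a guide of cost $O(k^2(\log N)^2)$, a procedure using $N^{O(k)}$ operations finds a set $T\supset H$ such that*

$$\|v\|_T\le N^3\|v\|_H\quad\text{for all }v\in\mathcal V. \tag{9}$$

**Proof.** Let $t(v)=\min_{\lambda\in\mathcal A}\{\sum(1-\lambda_i)v_i^2\}^{1/2}$. Then $t(v1_H)\le t(v)\le\|v\|_H$. The first task is to show that some $P\subset H$ of size $O(k^2\log N)$ satisfies

$$\|v\|_H\le N\{t(v1_H)+\|v\|_P\}\quad\text{for all }v\in\mathcal V. \tag{10}$$

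Let $\mathcal B$ be the set of unit vectors $v\in\mathcal V1_H$ with $t(v)\le1/N$. It is enough to have $\|v\|_P\ge1/N$ on $\mathcal B$, and we may suppose that $\mathcal B$ is not empty. Let $\Pi$ project onto the orthogonal complement of $\mathcal V_01_H$ in $\mathcal V1_H$. Its rank is at most $k+1$.

Take $v,v'\in\mathcal B\cup\{0\}$, with minimizing weights $\lambda,\lambda'$. Write $v-v'=g1_H+\Pi(v-v')$, where $g\in\mathcal V_0$. Since $(1-\lambda)(1-\lambda')1_H\ge1-\lambda-\lambda'-1_S$,

$$\sqrt{2/3}\,\|g\|\le\Big\{\sum_H(1-\lambda_i)(1-\lambda_i')g_i^2\Big\}^{1/2}\le\|\Pi(v-v')\|+2/N.$$

Hence $\|v-v'\|\le3\|\Pi(v-v')\|+3/N$. Taking $v'=0$ gives $\|\Pi v\|\ge1/4$ on $\mathcal B$. Lifting a $1/N$-net of $\Pi\mathcal B$ gives a $6/N$-net $\mathcal B_0\subset\mathcal B$ of size at most $(3N)^{k+1}$.

For $v\in\mathcal B_0$, let $H_v=\{i:|v_i|\ge1/(8\sqrt N)\}$. Then $\|\Pi(v1_{H_v})\|\ge1/8$, so $\sum_{i\in H_v}\Pi_{ii}\ge1/64$. An index drawn with probability proportional to $\Pi_{ii}$ thus falls in $H_v$ with probability at least $1/\{64(k+1)\}$.

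By a union bound, some $P\subset H$ of size $O(k^2\log N)$ meets every $H_v$. Every $v\in\mathcal B$ then has $\|v\|_P\ge1/(8\sqrt N)-6/N\ge1/N$. This proves (10), and the guide names $P$.

Start with $T=\{1,\dots,N\}$. Take an $N^{-3}$-net of the unit ball in the orthogonal complement of $\mathcal V_01_T$ in $\mathcal V1_T$. For each net point $y$, run Lemma 4 with $\eta=2N^{-3}$, and put $v=(y-g)1_T$. Accept $v$ if

$$1/2\le\|v\|\le2\quad\text{and}\quad\hat t(v)+\|v\|_P\le N^{-2},$$

where (F2) supplies $\hat t(v)\in[t(v),t(v)+N^{-3}]$. If some $v$ is accepted, delete from $T$ an index maximizing $|v_i|$, and repeat. Otherwise stop.

As long as $T\supset H$, an accepted vector has $\|v\|_H\le1/N$ by (10). Its largest coordinate has absolute value at least $1/(2\sqrt N)$, so no member of $H$ is ever deleted.

If (9) fails, there is a unit vector $v^*\in\mathcal V1_T$ with $\|v^*\|_H<N^{-3}$. Write $v^*=y^*-g^*1_T$, with $y^*$ in the orthogonal complement above and $g^*\in\mathcal V_0$. The net point $y$ nearest to $y^*$ has $\|y-g^*\|_H\le2N^{-3}$. It therefore produces a vector $v$ with $\|v-v^*\|\le7N^{-3}$ and $\|v\|_H\le8N^{-3}$, and this vector is accepted. So (9) holds when the procedure stops. QED

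These pieces combine into one round of the algorithm. Unless the round finds a good fit, it gains purity at a cost of at most $K$ per unit.

**Lemma 6.** *There is a randomized procedure that takes a set $U$ of at most $e^{4K}$ cases, uses $e^{O(K)}$ operations, and returns a fit or a subset of $U$. If $U$ has purity $a\ge\alpha/2$ and $|U\cap G|\ge e^K$, then one of the following holds.*

*(i) A good fit is returned with probability at least $e^{-K}$.*

*(ii) For some $u\ge1/p$, with probability at least $e^{-Ku}$ a set $U'$ is returned that has purity at least $a+u$ and satisfies $|U'\cap G|\ge e^{-Ku}|U\cap G|$.*

**Proof.** After Step 1, the procedure chooses blindly among the five branches described below. By Lemma 2, it suffices for (ii) to give a guide of cost $o(Ku)$ with the following property. With probability $e^{-o(Ku)}$, the output has purity at least $a+u$ and relative size $e^{-o(Ku)}$.

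*Step 1: rescaling.* Delete the cases with $x_i=0$, and apply (F1). Whenever it returns a subset, delete that subset and try again. Such a subset has rank less than $p$, so it contains fewer than $p$ clean cases. It also contains more than a fraction $1/p$ of the current cases. Hence there are at most $p\log|U|\le p^2$ deletions, at least half of the clean cases remain, and purity does not fall.

Rename the remaining set $U$ and its purity $a$, and write $\mu=\mu_U$. Multiply case $i$ by $\omega_i$, and change the predictor coordinates so that

$$\mu(xx^\top)=I,\qquad\|x_i\|^2\le2p.$$

For the rest of this proof, cases and residuals refer to the rescaled data. Let $\Sigma_G=\mu(1_Gxx^\top)$.

*Step 2: unbalanced clean cases.* Suppose that $\|\Sigma_G-aI\|_F>h$. The first branch applies (F3) to $\psi_i=x_ix_i^\top/(2p)$, and returns one of the two sign classes, chosen blindly.

The variable $Y=\mu\{\epsilon(1_G-a)\}$ has $|Y|\le1$ and $EY^2\ge h^2/(7p^2)$. So $|Y|\ge h/(4p)$ with probability at least $p^{-2}$. One class $C$ then has $\mu(C)\{\mu_C(G)-a\}\ge h/(8p)$. This gives (ii) with $u=h/(8p)$, because $Ku=(\log p)^2/8$. From now on assume that

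$$\|\Sigma_G-aI\|_F\le h. \tag{11}$$

*Step 3: a working sample.* Draw $W\subset U$ of size $N$ without replacement. Consider the subsets $\Omega$ of $U$ defined by one polynomial inequality of degree at most two in $(x,y)$, together with their intersections with $G$. By Sauer's lemma there are $e^{O(p^3)}$ of them. With probability $1-o(1)$,

$$|\mu_W(\varphi)-\mu(\varphi)|\le p^{-2} \tag{12}$$

for all functions $\varphi$ of the form $1_\Omega$, $1_\Omega(w^\top x)^2$ or $1_\Omega\min\{(w^\top x)^2,\ell^2\}$ with $\|w\|=1$. Indeed, Hoeffding's inequality bounds the probability of any one deviation above $p^{-2}/2$ by $2e^{-p^4/8}$, and a $p^{-4}$-net of the sphere finishes the argument.

Fix a $W$ satisfying (12). Which of the finitely many alternatives below occurs may depend on $W$. One of them has probability bounded away from zero, so this loses only a constant factor.

Let $q=\lceil32p/\ell^2\rceil$. A *short vector* is a sum of $q$ terms $\pm x_i$ with $i\in W$, repetitions allowed. The guide can name $k$ short vectors at cost $O(kq\log N)=o(K)$.

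Call $S\subset W$ *tame* if there are at most $k$ short vectors whose orthogonal complement $V_0$ satisfies

$$\mu_W\{1_S(w^\top x)^2\}\le\|w\|^2/10\quad\text{for all }w\in V_0.$$

Among tame sets $S\subset W\setminus G$ and fits $b$, minimize $\tau$ subject to

$$|r_i(b)|\le\tau\ \text{ on }W\setminus S,\qquad|r_i(b)|\le\tau/p\ \text{ on }W\cap G. \tag{13}$$

This is a minimum over finitely many linear programs, and the empty set is tame. Let $(S,b^*,\tau)$ attain it. These objects are known only to the guide, who names the space $V_0$ belonging to $S$.

Let $X$ and $y$ be the predictor matrix and response vector of $W$. Take $\mathcal V_0=XV_0$, and let $\mathcal V$ be the column space of $(X,y)$. By (12), $1_S\in\mathcal A$. Lemma 5 gives $T\supset H=W\setminus S$.

Since $T$ contains at least $p$ clean cases, $M_T=\sum_Tx_ix_i^\top$ is nonsingular. Let $b_T$ be the least squares fit to $T$, and let $s=\|y-Xb_T\|_T$. By (9) and (13),

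$$s^2+\|X(b^*-b_T)\|_T^2=\|y-Xb^*\|_T^2\le(p^{35}\tau)^2. \tag{14}$$

The second branch returns $b_T$, expressed in the original coordinates. Let $\sigma=\min_b\max_{W\cap G}|r_i(b)|$, and suppose that $\tau\le p\sigma$. Take for $J$ the $p$ clean cases of $W$ with the largest weights, and let $\omega$ be the least of these weights. The fit $b_J$ shows that $\sigma\le\omega\Delta$. By (14), the unscaled residuals of $b_T$ on $J$ are at most $p^{36}\Delta$ in absolute value. Thus $b_T$ is good and (i) holds.

From now on assume that $\tau>p\sigma$, and put

$$S^+=\{i\in U:|r_i(b^*)|\ge\tau\}.$$

Then $S^+\cap W$ is not tame. If it were, use it in place of $S$, and move $b^*$ slightly toward a fit attaining $\sigma$. All inequalities in (13) would become strict, contradicting minimality.

Call case $i\in U$ *flagged* if $x_i^\top M_T^{-1}x_i>1$. No member of $T$ is flagged. Let $G^*$ consist of the unflagged clean cases with $|r_i(b^*)|\le\tau/p$. Since $W\cap G\subset G^*$, (12) gives

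$$\mu(G\setminus G^*)\le2p^{-2}. \tag{15}$$

*Step 4: approximating $b^*$.* The triple $(S,b_T,ps)$ satisfies (13), so $p^{-35}s\le\tau\le ps$. The guide can therefore name $\tau'\in[\tau,2\tau]$ from $O(\log p)$ numbers of the form $2^js$.

Write $b^*-b_T=v^*+d^*$, where $v^*\in V_0$ and $d^*$ lies in the $M_T$-orthogonal complement of $V_0$. This complement has dimension at most $k$. By (14), the guide can name a point $d$ of a net of size $p^{O(k)}$ such that $\|X(d-d^*)\|_T\le\tau/p$.

Apply Lemma 4 to $\{y-X(b_T+d)\}1_T$, with $g^*=Xv^*$ and $\eta=2\sqrt N\tau'$. It gives $v\in V_0$ with $\|X(v-v^*)\|\le12\sqrt N\tau$. By (12), $\|v-v^*\|\le13\tau$.

The procedure now knows $\hat b=b_T+d+v$, at a total cost of $o(K)$. The vector $w^*=(v^*-v)/(13\tau)$ has norm at most 1. For every unflagged case, the Cauchy–Schwarz inequality gives

$$|r_i(b^*)-r_i(\hat b)+13\tau\,w^{*\top}x_i|=|x_i^\top(d^*-d)|\le\tau/p. \tag{16}$$

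*Step 5: locating outliers among clean cases.* We either obtain (ii) directly, or produce at cost $o(K)$ a random set $C_0$ with $E(|U|/|C_0|)\le e^{2\sqrt p}$ and the following property. There is an event $\mathcal E$, determined by $C_0$ and of probability at least $1/p$, such that

$$E\{\mu_{C_0}(G^*)\mid\mathcal E\}\ge a-o(1),\qquad E\{\mu_{C_0}(S^+)\mid\mathcal E\}\ge\zeta=10^{-4}. \tag{17}$$

Choose short vectors one at a time. While fewer than $k$ have been chosen, the failure of tameness supplies a unit vector $w$, orthogonal to all of them, for which $g=w^\top x$ has $\mu_W(1_{S^+}g^2)>1/10$. Stop if

$$\mu_W\{1_{S^+}\min(g^2,\ell^2)\}\ge1/20. \tag{18}$$

Otherwise $\psi=g1_{S^+}1_{\{|g|>\ell\}}$ satisfies $\theta=\mu_W(\psi^2)>1/20$ and $\mu_W|\psi|\le\theta/\ell$. The vector $z=\mu_W(\psi x)$ has $w^\top z=\theta$.

Following Maurey's sampling argument, draw $q$ cases from $W$ with probabilities proportional to $|\psi_i|$. The average of the vectors $\mu_W|\psi|\,{\rm sign}(\psi_i)x_i$ has mean $z$ and mean squared error at most $2p\theta^2/(q\ell^2)\le\theta^2/16$. So some multiple $\hat z$ of a short vector has $\|\hat z-z\|\le\theta/4$. Choose that short vector next.

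The component of $\hat z$ orthogonal to the earlier choices has length at least $3\theta/4$. Its direction $\nu$ therefore has $\nu^\top z\ge\theta/2$. By the Cauchy–Schwarz inequality,

$$\mu_W\{1_{S^+}(\nu^\top x)^2\}\ge\theta/4\ge1/80. \tag{19}$$

Suppose first that this process gives $k$ orthonormal directions. By (11), one of them has $\nu^\top\Sigma_G\nu\ge a-h/\sqrt k=a-o(1)$, and the guide names it. The third branch draws $i\in U$ with probability proportional to $(\nu^\top x_i)^2$, and then draws $t$ uniformly from $(0,(\nu^\top x_i)^2)$. It takes $C_0=\{j\in U:(\nu^\top x_j)^2>t\}$.

Given $t$, the case $i$ is uniform on $C_0$. Hence $E\mu_{C_0}(\Omega)=\mu\{1_\Omega(\nu^\top x)^2\}$ for every $\Omega$, and $E(|U|/|C_0|)\le2p$. Now (12), (15) and (19) give (17), with $\mathcal E$ the sure event.

Suppose instead that (18) occurs. Obtain $C_0$ by refining $U$, with the guide for $w$. If $C_0$ satisfies (4) and $\mu_{C_0}(S^+)\le\zeta$, then $m_4\le3m_2^2+1/L$, and

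$$\mu_{C_0}(1_{S^+}g^2)\le2\zeta(\mu_{C_0}g)^2+2\sqrt{\zeta m_4}\le0.04\,\mu_{C_0}(g^2)+o(1).$$

Since $E\mu_{C_0}(g^2)=1$, it follows from (12) and (18) that

$$0.05-o(1)\le0.04+\ell^2[\Pr\{\mu_{C_0}(S^+)>\zeta\}+1/L].$$

As $\ell^2/L\to0$, we get $\Pr\{\mu_{C_0}(S^+)>\zeta\}\ge1/(200\ell^2)$.

Let $Z_0=\mu_{C_0}(G^*)$, and let $\mathcal E$ be the event that $\mu_{C_0}(S^+)>\zeta$ and $Z_0\ge a-1/\log p$. If $\Pr(\mathcal E)\ge1/(400\ell^2)$, then (17) holds. This is the fourth branch.

Otherwise $\Pr(Z_0<a-1/\log p)\ge1/(400\ell^2)$, while $EZ_0\ge a-2p^{-2}$. So $E(Z_0-a)_+\ge2u$ for $u=1/(1000\ell^2\log p)$, and hence $\Pr(Z_0\ge a+u)\ge u$. The fifth branch just refines $U$ and returns the result.

This last branch uses the objects of Step 3 only in its analysis, so its cost is $O(p(\log p)^2/h^{10})=o(Ku)$. Except with probability $e^{-\sqrt p}$, its output has relative size at least $e^{-3\sqrt p}=e^{-o(Ku)}$. Thus (ii) holds.

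*Step 6: separation.* The third and fourth branches continue from (17), using $\hat b$ from Step 4. Partition $C_0$ as follows. One part holds the flagged cases and those with $|r_i(\hat b)|>p\tau'$. By (16), it contains no member of $G^*$. Group the other cases by $r_i(\hat b)$, in intervals of length $\tau'/p$.

Retain a part with probability proportional to its size. Refine it with the guide for $w^*$, and return the result $C$. Let $Z=\mu_C(G^*)$.

Suppose that $C$ satisfies (4) and $Z\ge\alpha/4$. By (16), throughout $C$,

$$r_i(b^*)/(13\tau)=\text{constant}-w^{*\top}x_i+O(1/p).$$

The cases of $G^*$ thus put $w^{*\top}x$ in an interval of length $O(1/p)$ that has $\mu_C$-mass at least $\alpha/4$. If the standard deviation of $w^{*\top}x$ were at least $(D/L)^{1/(D+1)}$, its standardized version would contradict (2). So the standard deviation is $o(1)$.

By Chebyshev's inequality, the mean is within $o(1)$ of that interval. The cases of $S^+$ are at distance at least $1/13-o(1)$ from it. A second use of the inequality gives $\mu_C(S^+)=o(1)$.

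It now follows from (17) and Lemma 3 that

$$\Pr(Z<\alpha/4\mid\mathcal E)\ge\zeta-o(1),\qquad E(Z\mid\mathcal E)\ge a-o(1).$$

Since $a\ge\alpha/2$, these give $E\{(Z-a)_+\mid\mathcal E\}\ge\zeta\alpha/5$. With the constant $u=\zeta\alpha/10$, we obtain $\Pr(Z\ge a+u)\ge u/p$.

Finally, $E(|U|/|C|)\le e^{5\sqrt p}$, so $|C|\ge e^{-6\sqrt p}|U|$ except with probability $e^{-\sqrt p}$. The total cost is $o(K)$, and (ii) follows. QED

**Proof of Theorem 1.** A *trial* applies Lemma 6 repeatedly, stopping when it obtains a fit or after $p+1$ rounds. Suppose that the starting set has at most $e^{4K}$ cases, purity $a\ge\alpha/2$, and at least $e^{K(2-a)}$ clean cases. We claim that a good fit is found within $\lfloor p(1-a)\rfloor+1$ rounds with probability at least $e^{-K(2-a)}$.

Use induction on $\lfloor p(1-a)\rfloor$. Alternative (i) gives the claim at once. Under (ii), which requires $a\le1-1/p$, the new set meets the same conditions with a smaller value of the index. The probability of success is then at least $e^{-Ku}e^{-K(2-a-u)}$, as claimed.

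Let $n_0=\lceil e^{3K}\rceil$. A random set of $n_0$ cases has purity at least $\alpha/2$ with probability at least $1/2$. A trial started from a random set of this size therefore succeeds with probability at least $e^{-2K}/2$. Run $\lceil2pe^{2K}\rceil$ independent trials. They all fail with probability at most $e^{-p}$, and they use $e^{O(K)}\le\exp(p^{1-c})$ operations. QED

Theorem 1 treats outliers that are placed before the random numbers are drawn. The breakdown value also allows outliers that depend on those numbers. The following corollary covers this case, with $\alpha=1/2$, so that $c$ is an absolute constant.

**Corollary 7.** *Assume (A2) with $\alpha=1/2$. There is an estimator, defined for designs of rank $p$, that is regression, scale and affine equivariant and uses*

$$O(n\exp(p^{1-c})+np\log n)$$

*operations. It is deterministic given a random table that is drawn once for each $p$. With probability at least $1-e^{-p}$ over the table, its breakdown value is*

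$$\frac{\lfloor(n-p)/2\rfloor+1}{n}$$

*simultaneously at all data sets that satisfy (A2) and have predictors in general position.*

No regression equivariant estimator has a larger breakdown value (Rousseeuw and Leroy 1987, Chapter 3), so only the lower bound needs proof.

**Proof.** *The table.* Consider trials that start from a block of $m$ cases, where $n_0\le m<2n_0$. A trial has at most $t=e^{O(K)}$ steps, and is determined by a *seed* of $O(t)$ uniform and normal variables. For each block and each clean set containing at least half of it, the seeds that produce a good fit have probability at least $e^{-2K}$.

Success is described by an existential formula over the reals in the seed, the block and the indicator of its clean set. The formula lists the computation paths, quantifies the $O(t)$ intermediate values, and tests (3). The number and degrees of its polynomials are at most exponential in a power of $t$. Such a family of sets of seeds has Vapnik–Chervonenkis dimension $t^{O(1)}$ (Goldberg and Jerrum 1995).

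For a family of dimension $d$, a sample of size $O(\varepsilon^{-1}\{d\log(1/\varepsilon)+\log(1/\delta)\})$ meets every member of probability at least $\varepsilon$, except with probability $\delta$ (Blumer et al. 1989). Take $\varepsilon=e^{-2K}$ and $\delta=e^{-p}/n_0$. With probability at least $1-e^{-p}$, a table of $e^{O(K)}$ seeds then contains a successful seed for every such block and clean set. Fix a table with this property.

*The estimator.* Let $J_0$ be the first nonsingular elemental set, found by a greedy scan. Subtract its fit from the responses, and use its predictors as a basis. Divide the responses by the first nonzero residual, or return $b_{J_0}$ if there is none.

The standardized data are invariant under regression, scale and affine transformations. Working with them and transforming back therefore gives an equivariant estimator. Condition (3) and comparisons of absolute residuals are unaffected, so the analysis may use the original coordinates.

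Divide the cases into consecutive blocks with sizes in $[n_0,2n_0)$, and make the blocks the leaves of a balanced binary tree. The candidates at a leaf are the fits produced by all seeds in the table. The candidates at any other node are the fits kept by its children.

At a node with $m$ cases, begin with all cases unmarked and do the following three times. Keep a candidate that minimizes the $\lfloor m/4\rfloor$th smallest absolute residual among unmarked cases, and mark the corresponding $\lfloor m/4\rfloor$ cases.

Of the three fits kept at the root, return one that minimizes $Q(b)$, the $\lceil(n+p)/2\rceil$th smallest absolute residual. The leaves take $ne^{O(K)}$ operations in all, and each higher level takes $O(np)$.

*Breakdown.* Replace at most $\lfloor(n-p)/2\rfloor$ cases, and call the others clean. Below, "bounded" means bounded in terms of the original data only. By general position, a fit with bounded residuals at $p$ clean cases is bounded.

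There is a path from the root to a leaf along which every node is at least half clean. That leaf has a good candidate, and hence a bounded one.

Suppose that a node on this path has a bounded candidate. Since $3\lfloor m/4\rfloor\ge m/2+3p$, one of its three selections marks at least $p$ clean cases. Just before the first such selection, at least $m/2-2p\ge m/4$ clean cases are unmarked. The bounded candidate therefore bounds the minimized order statistic, and the selected fit is bounded.

By induction, the root keeps a bounded fit. There are at least $\lceil(n+p)/2\rceil$ clean cases, so the returned fit has bounded $Q$. At least $\lceil(n+p)/2\rceil-\lfloor(n-p)/2\rfloor\ge p$ of its clean absolute residuals are at most $Q$. Hence the returned fit is bounded. QED

Consistency can be added by a device of Olive and Hawkins, described in Olive (2017). Return the least squares (OLS) fit whenever its value of $Q$ is at most twice that of the estimator above. The conclusions of Corollary 7 are unchanged.

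Now fix $p$. Suppose that the cases are iid from (1), that the errors are independent of the predictors and have a unimodal density symmetric about zero, and that OLS is consistent. By the Glivenko–Cantelli theorem for slabs, both $\min_bQ(b)$ and the value of $Q$ at OLS converge in probability to the median of $|e_i|$. The modified estimator then equals OLS with probability tending to one as $n\to\infty$.
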